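\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{citedtheorem}{Theorem}
\renewcommand{\thecitedtheorem}{\Alph{citedtheorem}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rd}{\mathcal{R}}
\newcommand{\Dc}{\mathcal{D}}

\title{A variable-population characterization of\\ top trading cycles with identical houses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider housing markets in which houses may have identical copies. Klaus (2026) shows that the standard characterizations of top trading cycles (TTC) fail in such markets. We characterize TTC rules with fixed tie-breaking in a model in which agents, houses, and endowments vary. The key property is \textsl{swap-consistency}: if an agent obtains his allotment by a swap with its owner and leaves, then the other agents' allotments do not change. With infinitely many potential agents and house types, \textsl{individual rationality}, \textsl{pair-efficiency}, and \textsl{swap-consistency} characterize TTC rules with fixed tie-breaking up to welfare equivalence. No incentive property is assumed, the first two properties are needed only for two-agent markets, and the theorem also covers strict and weak preferences. With finitely many potential agents and types, at least five of each, the conclusion holds for every market from which two agents and two types are absent. With only two types, the characterization fails. For a fixed market with identical houses, we also characterize the TTC rules with a common tie-breaking order, up to welfare equivalence, by \textsl{individual rationality}, \textsl{Pareto efficiency}, \textsl{group strategy-proofness}, and \textsl{no envy reversal}.
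\end{abstract}

\section{Introduction}

In the housing markets of \citet{SS}, Gale's top trading cycles (TTC) rule has a firm axiomatic foundation as long as preferences are strict. It selects the unique strict core matching \citep{RP}, it is \textsl{strategy-proof} \citep{Roth}, and no other rule is \textsl{individually rational}, \textsl{Pareto efficient}, and \textsl{strategy-proof} \citep{Ma}. \citet{Ekici} weakens \textsl{Pareto efficiency} in this characterization to \textsl{pair-efficiency}. \citet{FW} and \citet{EY} replace it with requirements on pairs of agents, while retaining \textsl{strategy-proofness}. For weak preferences, \citet{Ehlers} proves that \textsl{individual rationality}, \textsl{weak Pareto efficiency}, \textsl{strategy-proofness}, \textsl{non-bossiness}, and \textsl{consistency} lead, up to welfare equivalence, to the rules that first break ties by fixed orders and then apply TTC.

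In many applications, ties arise because houses are identical. \citet{ST} call these objective indifferences and prove that, under them, TTC rules with fixed tie-breaking are \textsl{Pareto efficient} and \textsl{group strategy-proof}. They leave open how to characterize these rules. \citet{Klaus} shows that the answers of \citet{Ma} and \citet{Ehlers}, and several others, do not carry over: a rule can be \textsl{individually rational}, \textsl{Pareto efficient}, \textsl{group strategy-proof}, \textsl{non-bossy}, and \textsl{consistent} without being welfare equivalent to a TTC rule with fixed tie-breaking. She identifies two obstacles. Agents cannot report preferences that distinguish identical houses, and \textsl{consistency} is silent about agents who leave from within a trading cycle. A type-based notion of consistency admits more departures, but with three types it can be incompatible with \textsl{individual rationality}, \textsl{pair-efficiency}, and \textsl{strategy-proofness} (\citealp{KK}, as reported by \citealp[Section~4]{Klaus}).

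We give a characterization of TTC rules with fixed tie-breaking in a model in which agents, houses, and endowments vary. Suppose that an agent wants to move out before the others do. He can settle his part of the trade by a single swap: he takes his allotment from its owner and gives that owner his own house. What remains is again a housing market. \textsl{Swap-consistency} requires that, in this market, the rule confirm the remaining agents' allotments.

Our main result (Theorem~\ref{thm:main}) is as follows. \emph{If there are infinitely many potential agents and types, then individual rationality, pair-efficiency, and swap-consistency characterize TTC rules with fixed tie-breaking up to welfare equivalence.} The tie-breaking orders rank houses, may differ across agents, and are derived from the rule. If the sets of potential agents and types are finite and have at least five elements each, then the conclusion holds at each problem from which at least two agents and two types are absent.

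The theorem assumes neither \textsl{strategy-proofness} nor \textsl{non-bossiness}. Moreover, it needs \textsl{individual rationality} and \textsl{pair-efficiency} only for two agents, where they say that the agents swap if both gain and do not swap if one loses. In this sense, TTC rules with fixed tie-breaking are the only consistent extensions of voluntary bilateral trade. One proof covers objective indifferences, strict preferences, and weak preferences, and we are not aware of an earlier version even for strict preferences. Since \textsl{swap-consistency} is stronger than the \textsl{consistency} of \citet{Ehlers}, our hypotheses are not a weakening of his.

The proof uses \textsl{swap-consistency} in reverse. We add one agent and one house of a new type to a problem in such a way that the original problem reappears if the new agent leaves with the new house. Each agent can rank the new house anywhere, which supplies the strict comparisons that objective indifferences lack. Enlarging a problem in order to pin down its solution is a familiar technique in the theory of consistency \citep{Thomson}, and so is the extension of a two-agent standard to larger populations \citep{AM,HM}. The use of three-agent problems to identify tie-breaking orders also appears in \citet[Appendix~B]{Klaus}.

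Some richness of the set of types is necessary: with two types, the characterization fails even if there are infinitely many agents and houses (Proposition~\ref{prop:two}). We therefore add a result that requires no richness. For each fixed population with fixed endowments and objective indifferences, we characterize the TTC rules in which all agents use the same tie-breaking order, again up to welfare equivalence (Theorem~\ref{thm:fixed}). The properties are \textsl{individual rationality}, \textsl{Pareto efficiency}, \textsl{group strategy-proofness}, and the requirement that envy between two owners of identical houses never change direction.

Section~\ref{sec:model} contains the model, the properties, and the earlier results that we use. Section~\ref{sec:char} proves the main characterization. Section~\ref{sec:robust} discusses its consequences and limits and concludes. Appendices~\ref{app:two} and~\ref{app:fixed} contain the proofs of Proposition~\ref{prop:two} and Theorem~\ref{thm:fixed}.

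\section{Model}\label{sec:model}

Let $\Nc$, $\Hc$, and $T$ be finite or countably infinite sets of potential agents, potential houses, and types. Each house $h$ has a type $\tau(h)\in T$, and each type has at least one house.

For a finite set $H\subseteq\Hc$, let $\Rd^w(H)$ be the set of complete and transitive preferences over $H$ under which houses of the same type are indifferent. Let $\Rd(H)\subseteq\Rd^w(H)$ consist of the preferences that have no other indifferences. We call $\Rd$ the domain of \emph{objective indifferences} and $\Rd^w$ the domain of \emph{weak preferences}. If each type has exactly one house, then these are the usual strict and weak domains. Unless stated otherwise, $\Dc$ denotes either one of $\Rd$ and $\Rd^w$.

For preferences $R_i$, we write $P_i$ for strict preference and $I_i$ for indifference. An agent ranks a house \emph{first} (\emph{last}) if it is strictly better (worse) than each other house. He ranks $c$ \emph{immediately above} $h$ if $c$ is strictly better than $h$ and strictly worse than each other house that is strictly better than $h$. \emph{Immediately below} is defined symmetrically.

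A \emph{problem} $E=(N,\omega,R)$ consists of a non-empty finite set $N\subseteq\Nc$, an injection $\omega:N\to\Hc$ that specifies the \emph{endowments}, and a profile $R\in\Dc(\omega(N))^N$. It has \emph{slack $s$} if at least $s$ potential agents and at least $s$ types are absent from it. If $\Nc$ and $T$ are infinite, then each problem has slack $s$ for each $s$.

A \emph{matching} is a bijection $\mu:N\to\omega(N)$, and $\mu(i)$ is agent $i$'s \emph{allotment}. If we draw an arrow from each agent to his allotment and from each house to its owner, then agents and houses are partitioned into \emph{trading cycles}. Agent $i$ \emph{envies} house $h$, and the agent who receives it, if $h\,P_i\,\mu(i)$. Two matchings are \emph{welfare equivalent} if each agent is indifferent between his two allotments.

A \emph{rule} $f$ selects a matching $f(E)$ for each problem $E$; agent $i$ receives $f_i(E)$. Two rules are \emph{welfare equivalent} if they select welfare equivalent matchings at each problem. We write $f(N,\omega,\cdot)$ for the restriction of $f$ to given agents and endowments. The model of \citet{Klaus} is obtained by fixing one endowment for each of finitely many potential agents. Variable endowments are considered by \citet{FW} and \citet[Section~4]{Klaus}.

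\subsection*{Properties}

Our first two properties say that no agent loses from trade and that no two agents are left with a mutually beneficial swap.

\begin{definition}[Individual rationality and pair-efficiency]
A rule $f$ is \emph{individually rational} at $E=(N,\omega,R)$ if $f_i(E)\,R_i\,\omega(i)$ for each $i\in N$. It is \emph{pair-efficient} at $E$ if no two agents envy each other at $f(E)$. It satisfies either property if it does so at each problem.
\end{definition}

Next, let $E=(N,\omega,R)$ have at least two agents, let $\mu$ be a matching, and let $j\in N$. \emph{Removing agent $j$} yields the \emph{reduced problem} $E^{\mu}_{-j}$. Its agents are $N\setminus\{j\}$, its houses are $\omega(N)\setminus\{\mu(j)\}$, preferences are restricted to these houses, and each remaining agent $k$ owns
\[
\omega'(k)=\begin{cases}\omega(j)&\text{if }\omega(k)=\mu(j),\\ \omega(k)&\text{otherwise.}\end{cases}
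\]

\begin{definition}[Swap-consistency]
A rule $f$ is \emph{swap-consistent} if for each problem $E=(N,\omega,R)$ and all distinct $j,k\in N$, $f_k\big(E^{f(E)}_{-j}\big)=f_k(E)$.
\end{definition}

Under a \textsl{swap-consistent} rule, we can remove several agents in succession without changing the others' allotments. Each removal cuts one agent and his allotment out of their trading cycle. Hence:
\begin{enumerate}[label=(R\arabic*),nosep]
\item two remaining agents share a trading cycle if and only if they did so originally;
\item a remaining agent still owns his original endowment if the agent who receives it remains.
\end{enumerate}
In particular, removing whole trading cycles leaves the other agents' endowments and allotments unchanged. This special case is the \textsl{consistency} of \citet{Ehlers} and \citet{Klaus}.

The following properties are not assumed in our main theorem. Each is required for all $N$ and $\omega$. A rule is \emph{Pareto efficient} if no matching makes all agents weakly better off and some agent strictly better off than the selected one. It is \emph{strategy-proof} if no agent can strictly gain by misreporting his preferences. It is \emph{group strategy-proof} if no group can report so that all its members weakly gain and one strictly gains. On the domain of objective indifferences, it is \emph{welfare non-bossy} if an agent whose change of report preserves the type of his allotment also preserves the types of all other allotments.

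\begin{citedtheorem}[{\citealp[Proposition~1]{Klaus}}]\label{thm:gsp}
On the domain of objective indifferences, $f(N,\omega,\cdot)$ is group strategy-proof if and only if it is strategy-proof and welfare non-bossy.
\end{citedtheorem}

\subsection*{TTC rules with fixed tie-breaking}

A \emph{tie-breaking structure} $\succ=(\succ_i)_{i\in\Nc}$ specifies a strict linear order over $\Hc$ for each potential agent. It is \emph{common} if all agents have the same order. As in \citet[Section~4]{Klaus}, the orders rank houses regardless of who owns them; for fixed endowments, this is the same as ranking owners. Let $R_i^\succ$ be the strict preferences obtained from $R_i$ by breaking all ties according to $\succ_i$. At a given problem, agent $i$ \emph{points to} the house that is best under $R^\succ_i$.

The \emph{TTC rule based on $\succ$}, denoted $\varphi^\succ$, is computed in steps. At each step, the remaining agents point to their $R^\succ_i$-best remaining houses, and houses point to their owners. Agents on cycles leave with the houses they point to. Since a cycle persists until it leaves, the outcome is the same if cycles leave one at a time in any order.

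\begin{citedtheorem}[{\citealp[Theorems~1 and~2]{ST}}]\label{thm:st}
On the domain of objective indifferences, for all $N$, $\omega$, and $\succ$, $\varphi^\succ(N,\omega,\cdot)$ is Pareto efficient and group strategy-proof.
\end{citedtheorem}

Theorems~\ref{thm:gsp} and~\ref{thm:st} are used only in Section~\ref{sec:robust} and the appendices.

\begin{lemma}[TTC rules satisfy the three properties]\label{lem:ttc}
For each $\succ$, $\varphi^\succ$ is individually rational, pair-efficient, and swap-consistent.
\end{lemma}

\begin{proof}
By the description of the algorithm, $\mu=\varphi^\succ(E)$ if and only if the trading cycles of $\mu$ can be numbered so that each agent $i$ receives his $R^\succ_i$-best house among those in his own and all later cycles. His endowment is in his own cycle, which gives \textsl{individual rationality}. He can envy only agents in earlier cycles, which gives \textsl{pair-efficiency}. Removing an agent deletes him and his allotment from their cycle and moves no other agent or house to a different cycle. Hence, the same numbering shows that the remaining allotments form the TTC outcome of the reduced problem.
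\end{proof}

\section{A characterization of TTC rules with fixed tie-breaking}\label{sec:char}

Throughout this section, $|\Nc|\geq5$ and $|T|\geq5$. Thus, each problem with at most four agents has slack~$1$. In Lemmas~\ref{lem:two}--\ref{lem:chain}, $f$ is a \textsl{swap-consistent} rule that is \textsl{individually rational} and \textsl{pair-efficient} at each two-agent problem.

\begin{lemma}[From two agents to many]\label{lem:two}
At each problem $E$,
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item no agent envies a house in his own trading cycle of $f(E)$; in particular, $f$ is individually rational;
\item $f$ is pair-efficient.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i$ and $j$ be distinct agents, and remove all others. The allotments of $i$ and $j$ do not change, which gives (b). If $i$ and $j$ share a trading cycle, then, by (R1), they swap in the two-agent problem. There, $i$ owns $f_j(E)$, and hence $f_i(E)\,R_i\,f_j(E)$. Since each agent's endowment belongs to his trading cycle, (a) follows.
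\end{proof}

We next describe how we enlarge a problem. Let $E=(N,\omega,R)$ have slack~$1$, let $i\in N$, let $l\in\Nc\setminus N$, and let $c$ be a house of a type that is absent from $E$. A \emph{split of $E$ at $i$ with $l$ and $c$} is a problem $\widehat E$ with agents $N\cup\{l\}$ such that
\begin{itemize}[nosep]
\item $l$ owns $\omega(i)$, $i$ owns $c$, and all other endowments are unchanged;
\item the agents in $N$ rank the houses in $\omega(N)$ as they do at $E$;
\item $l$ ranks $c$ first, and no agent is indifferent between $c$ and another house.
\end{itemize}
We are free to choose $l$'s preferences over $\omega(N)$ and the position of $c$ in the preferences of each agent in $N$. Since the type of $c$ is new, all such choices belong to the domain.

\begin{lemma}[Splits]\label{lem:split}
Let $\widehat E$ be a split of $E$ at $i$ with $l$ and $c$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
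\item An agent who ranks $c$ last does not receive $c$ at $\widehat E$.
\item If $l$ receives $c$, then each agent in $N$ receives the same house at $\widehat E$ as at $E$. Moreover, all agents in $i$'s trading cycle of $f(E)$ belong to the trading cycle of $f(\widehat E)$ that contains~$c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise, this agent and $l$ would envy each other.

(b) Removing $l$ returns $\omega(i)$ to agent $i$ and yields $E$. The claims follow from \textsl{swap-consistency} and (R1).
\end{proof}

The next lemma shows that an agent does at least as well as anyone could do in his place. For $i'=i$, it states that $f$ is \textsl{strategy-proof} at problems with slack~$1$.

\begin{lemma}[Replacing an agent]\label{lem:replace}
Let $E=(N,\omega,R)$ have slack~$1$ and let $i\in N$. Let $E'$ be obtained from $E$ by replacing $i$ with an agent $i'\in(\Nc\setminus N)\cup\{i\}$ who owns $\omega(i)$ and has arbitrary preferences in $\Dc(\omega(N))$. Then $f_i(E)\,R_i\,f_{i'}(E')$.
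\end{lemma}

\begin{proof}
First, let $i'\notin N$. Put $x=f_i(E)$ and $y=f_{i'}(E')$, and suppose that $y\,P_i\,x$. Consider a split $\widehat E$ of $E$ at $i$ with $i'$ and a house $c$. Let $i'$ rank $\omega(N)$ as he does at $E'$, let $i$ rank $c$ immediately above $x$, and let all other agents rank $c$ last. By Lemma~\ref{lem:split}(a), $i$ or $i'$ receives $c$.

If $i'$ receives $c$, then, by Lemma~\ref{lem:split}(b), $i$ receives $x$. This violates \textsl{individual rationality}, since $i$ owns $c$. If $i$ receives $c$, then removing $i$ yields $E'$, so $i'$ receives $y$ at $\widehat E$. But $i$ prefers $y$ to $c$ and $i'$ prefers $c$ to $y$, which violates \textsl{pair-efficiency}.

Second, let $i'=i$. Choose $l\in\Nc\setminus N$, and let $E''$ be obtained from $E$ by replacing $i$ with $l$, whose preferences are $R_i$. Then $E''$ has slack~$1$ and $i$ is absent from it. Applying the first case to $E$ and then to $E''$ gives $f_i(E)\,R_i\,f_l(E'')\,R_i\,f_i(E')$.
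\end{proof}

We now derive the tie-breaking orders. A \emph{contest of agent $i$} is a problem with at least three agents in which $i$ ranks his endowment $c$ last and all other agents rank $c$ first. We call $c$ the \emph{prize} and the other agents \emph{bidders}. By \textsl{pair-efficiency}, some bidder receives the prize. The other bidders envy it and, by Lemma~\ref{lem:two}(a), are not in its trading cycle. Hence, $i$ receives the endowment of the successful bidder. We say that this house \emph{wins}.

\begin{lemma}[Revealed tie-breaking]\label{lem:contest}
There is a tie-breaking structure $\succ$ such that, in each three-agent contest of any agent $i$, the house to which $i$ points wins.
\end{lemma}

\begin{proof}
Fix $i$. In Steps~1--3, we consider three-agent contests of $i$ in which the bidders own $h$ and $h'$.\smallskip

\noindent\emph{Step 1: The bidders' names and preferences do not matter.} Replace one bidder, by himself or by an absent agent, with any preferences that rank the prize first. Lemma~\ref{lem:replace}, applied in both directions, shows that the new bidder receives the prize if and only if the old one did. Hence, the same house wins. Since there are at least four potential agents besides $i$, any two pairs of bidders are connected by a sequence of such replacements.\smallskip

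\noindent\emph{Step 2: If $h\,P_i\,h'$, then $h$ wins.} Let $c$ be the prize, and let $i$ report the ranking $h,c,h'$ instead. By \textsl{individual rationality}, he receives $h$ or $c$. If he received $c$, then he and the agent who receives $h$ would envy each other. Thus, he receives $h$. By Lemma~\ref{lem:replace}, he also receives $h$ in the contest.\smallskip

\noindent\emph{Step 3: If $h\,I_i\,h'$, then the prize does not matter.} Let $c$ and $c'$ be houses whose types are not in $\{\tau(h),\tau(h')\}$. Suppose first that $\tau(c)\neq\tau(c')$, and consider the following problem, in which houses listed together are indifferent:
\[
\begin{array}{l|cccc}
\text{agent} & i & l & w & k\\
\text{endowment} & c & c' & h & h'\\ \hline
\text{preferences} & h,h' & c & c' & c'\\
 & c' & c' & c & c\\
 & c & h,h' & h,h' & h,h'
\end{array}
\]
By \textsl{individual rationality}, $l$ receives $c$ or $c'$. All other agents prefer $c'$ to $c$, so \textsl{pair-efficiency} implies that $l$ receives $c$. Removing $l$ yields a contest of $i$ with prize $c'$. Without loss of generality, $h$ wins it. Then, in the four-agent problem, $i$ receives $h$ and $w$ receives $c'$.

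Now remove $w$ instead of $l$. Then $l$ owns $h$, and we obtain a contest of $i$ with prize $c$ in which $i$ receives $h$. By Step~1, $h$ wins all these contests with prize $c$ or $c'$. If $\tau(c)=\tau(c')$, we compare both prizes with a prize whose type is not in $\{\tau(h),\tau(h'),\tau(c)\}$.\smallskip

\noindent\emph{Step 4: The order.} For distinct houses $h$ and $h'$ that can be indifferent, write $h\rhd_i h'$ if $h$ wins the contests of Step~3. The relation $\rhd_i$ is asymmetric. It compares any two houses of the same type if $\Dc=\Rd$, and any two houses if $\Dc=\Rd^w$.

Take three houses that $\rhd_i$ compares pairwise. Consider a four-agent contest of $i$ in which the bidders own these houses and $i$ is indifferent among them. Let $h$ win. The two unsuccessful bidders receive the other two houses, and removing either of them yields a three-agent contest that $h$ wins. Thus, $h$ beats both other houses, and $\rhd_i$ has no cycle of length three. Hence, $\rhd_i$ is a strict linear order on each type if $\Dc=\Rd$, and on $\Hc$ if $\Dc=\Rd^w$. Let $\succ_i$ be a strict linear order on $\Hc$ that extends it. The lemma follows from Step~2 and the definition of $\rhd_i$.
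\end{proof}

From now on, pointing refers to the structure $\succ$ of Lemma~\ref{lem:contest}. The next lemma extends the conclusion beyond contests: the other agents may have any preferences over the houses other than $c$, and they need not want $c$.

\begin{lemma}[One link]\label{lem:link}
Let $E$ be a problem in which agent $i$ ranks his endowment $c$ last and no agent is indifferent between $c$ and another house. If $i$ points to the endowment $h$ of an agent $w\neq i$, then $f_w(E)\,R_w\,c$.
\end{lemma}

\begin{proof}
Call a problem, together with $i$, $w$, $c$, and $h$, a \emph{violation} if it satisfies the hypotheses and $w$ envies $c$. In a violation, $i$ does not receive $c$, since otherwise $i$ and $w$ would envy each other. Thus, a third agent receives $c$. By Lemma~\ref{lem:two}(a), $i$ and $w$ are in different trading cycles.

By (R2), a violation remains a violation when we remove an agent other than $i$, $w$, and the recipients of $c$ and $h$. Hence, it suffices to rule out violations with three or four agents.\smallskip

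\noindent\emph{Step 1: There is no violation with three agents.} Let $k$ be the third agent. Let $w$ move $c$ to the top of his preferences. By Lemma~\ref{lem:replace}, he still does not receive $c$. Thus, we again have a violation, and $k$ receives $c$. Now let $k$ move $c$ to the top. By Lemma~\ref{lem:replace}, he still receives $c$. This is a contest of $i$ that $h$ does not win, contradicting Lemma~\ref{lem:contest}.\smallskip

\noindent\emph{Step 2: The form of violations with four agents.} Call a four-agent violation \emph{normal} if $w$ ranks the types strictly, with $c$ first and type $\tau(h)$ second. By Lemma~\ref{lem:replace}, each four-agent violation can be made normal by changing only $w$'s preferences.

Consider a normal violation with endowments $\omega$. Let $k$ receive $c$ and let $j$ receive $h$. Then $k$ is in $i$'s trading cycle and $j$ is in $w$'s. If $j=w$, then removing the agent outside $\{i,w,k\}$ contradicts Step~1. Thus, the four agents are $i,k,w,j$; agents $i$ and $k$ swap, and agents $w$ and $j$ swap. By \textsl{individual rationality}, $c\,P_k\,\omega(k)$ and $\tau(\omega(j))=\tau(h)$.

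If we remove $w$, then $j$ owns and receives $h$. By Step~1, $j$ does not envy $c$, so $h\,P_j\,c$. To summarize, in each normal violation, the two agents other than $i$ and $w$ can be named $j$ and $k$ so that $j$ swaps with $w$ and
\begin{equation}\label{eq:normal}
\tau(\omega(j))=\tau(h),\qquad h\,P_j\,c,\qquad c\,P_k\,\omega(k).
\end{equation}

\noindent\emph{Step 3: There is no violation with four agents.} Suppose that $E$ is a normal violation, with $j$ and $k$ as in \eqref{eq:normal}. Consider a split $\widehat E$ of $E$ at $j$ with an agent $l$ and a house $d$, where
\begin{itemize}[nosep]
\item $l$ ranks the types strictly, with $d$ first and type $\tau(h)$ second;
\item $w$ ranks $d$ immediately below $c$;
\item $i$, $j$, and $k$ rank $d$ immediately below $h$.
\end{itemize}
Agent $i$ still ranks $c$ last and points to $h$. By \eqref{eq:normal}, $j$ prefers $d$ to $c$.

If $l$ received $d$, then, by Lemma~\ref{lem:split}(b), $w$ would receive $\omega(j)$ and envy the house $d$ in his own trading cycle. Hence, $l$ does not receive $d$. Since $l$ owns $\omega(j)$, \textsl{individual rationality} implies that he receives a house of type $\tau(h)$. Agents $i$, $j$, and $k$ prefer such a house to $d$, so, by \textsl{pair-efficiency}, none of them receives $d$. Thus, $w$ receives $d$, and $\widehat E$ is a violation.

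Since $l$ envies $d$, he is not in $w$'s trading cycle and does not receive $h$. He does not receive $c$ either. Removing $l$ therefore yields a four-agent violation, in which, by (R2), $j$ owns $d$. Make this violation normal. By Step~2, agent $j$, whichever of the two roles he now has, either owns a house of type $\tau(h)$ or prefers $c$ to his endowment. But $\tau(d)\neq\tau(h)$ and $j$ prefers $d$ to $c$, a contradiction.
\end{proof}

A \emph{chain} of a problem is a sequence of distinct agents $i_0,\ldots,i_m$, with $m\geq0$, in which each agent except the last points to the endowment of the next.

\begin{lemma}[Chains]\label{lem:chain}
If $E=(N,\omega,R)$ has slack~$1$ and $i_0,\ldots,i_m$ is a chain of $E$, then $f_{i_m}(E)\,R_{i_m}\,\omega(i_0)$.
\end{lemma}

\begin{proof}
We use induction on $m$, for all problems with slack~$1$ simultaneously. For $m=0$, the claim is \textsl{individual rationality}. Let $m\geq1$, and write $w=i_m$, $i=i_{m-1}$, $g=\omega(i_0)$, and $x=f_w(E)$. Suppose that $g\,P_w\,x$.

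Consider a split $\widehat E$ of $E$ at $i$ with an agent $l$ and a house $c$. Let $l$ rank $\omega(N)$ according to $R_w$, let $w$ rank $c$ immediately above $x$, and let all other agents rank $c$ last. At $\widehat E$, agent $i$ owns $c$ and points to $\omega(w)$. By Lemma~\ref{lem:link}, $w$ receives a house that is at least as good as $c$, and hence not $x$. By Lemma~\ref{lem:split}(b), $l$ does not receive $c$. By Lemma~\ref{lem:split}(a), $w$ receives $c$.

Remove $w$, and call the reduced problem $E'$. It has the same houses and the same number of agents as $E$, so it has slack~$1$. At $E'$, agent $l$ owns $\omega(i)$, agent $i$ owns $\omega(w)$, and all other endowments are as at $E$. Thus, $i_0,\ldots,i_{m-2},l$ is a chain of $E'$ whose first agent owns $g$; if $m=1$, this chain consists of $l$ alone. By \textsl{swap-consistency} and the induction hypothesis,
\[
f_l(\widehat E)=f_l(E')\,R_w\,g.
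\]
Since $w$ prefers $g$ to $c$, he envies $l$ at $\widehat E$. Since $l$ ranks $c$ first, he envies $w$. This contradicts \textsl{pair-efficiency}.
\end{proof}

\begin{theorem}[A characterization by swap-consistency]\label{thm:main}
Let $|\Nc|\geq5$ and $|T|\geq5$, and consider the domain of objective indifferences or the domain of weak preferences.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Each TTC rule with fixed tie-breaking is individually rational, pair-efficient, and swap-consistent.
\item Let $f$ be swap-consistent, and let it be individually rational and pair-efficient at each two-agent problem. Then there is a tie-breaking structure $\succ$ such that $f(E)$ and $\varphi^\succ(E)$ are welfare equivalent at each problem $E$ with slack~$2$. In particular, if $\Nc$ and $T$ are infinite, then $f$ is welfare equivalent to $\varphi^\succ$.
\end{enumerate}
\end{theorem}

\begin{proof}
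Part (a) is Lemma~\ref{lem:ttc}. For (b), take $\succ$ from Lemma~\ref{lem:contest}. We use induction on the number of agents; for one agent, there is nothing to prove. Let $E=(N,\omega,R)$ have slack~$2$, and let $C$ be the set of agents on a cycle at the first step of the TTC algorithm for $E$.\smallskip

\noindent\emph{The agents in $C$ obtain their TTC welfare.} Let $w\in C$. Going around the cycle, starting with the owner of $\varphi^\succ_w(E)$, gives a chain that ends with $w$. By Lemma~\ref{lem:chain}, $f_w(E)\,R_w\,\varphi^\succ_w(E)$. Since $\varphi^\succ_w(E)$ is a best house for $w$, we have $f_w(E)\,I_w\,\varphi^\succ_w(E)$.\smallskip

\noindent\emph{The agents in $C$ trade only among themselves.} Suppose that an agent $i_0\in C$ shares a trading cycle of $f(E)$ with an agent $k\notin C$. List $C$ as a chain $i_0,\ldots,i_m$ in which $i_m$ points to $\omega(i_0)$. Consider a split $\widehat E$ of $E$ at $i_0$ with an agent $l$ and a house $c$, where $k$ ranks $c$ first and all other agents in $N$ rank $c$ last.

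The problem $\widehat E$ has slack~$1$. Since $l$ owns $\omega(i_0)$, the sequence $i_0,\ldots,i_m,l$ is a chain of $\widehat E$, and its first agent owns $c$. By Lemma~\ref{lem:chain}, $l$ receives $c$. By Lemma~\ref{lem:split}(b), $k$ belongs to the trading cycle that contains $c$. But $k$ envies $c$, contradicting Lemma~\ref{lem:two}(a).\smallskip

\noindent\emph{Conclusion.} If $C=N$, we are done. Otherwise, $C$ consists of whole trading cycles under both $f(E)$ and $\varphi^\succ(E)$. Removing $C$ thus yields the same problem under both rules, and this problem has slack~$2$. By the induction hypothesis and the \textsl{swap-consistency} of both rules, each agent in $N\setminus C$ is indifferent between his two allotments at $E$.
\end{proof}

\begin{remark}[Independence of the properties]
The no-trade rule violates only \textsl{pair-efficiency}. A serial dictatorship with a fixed order of agents and fixed tie-breaking violates only \textsl{individual rationality}. A serial dictatorship that is restricted to the individually rational matchings is \textsl{individually rational} and \textsl{pair-efficient}, but it is not welfare equivalent to a TTC rule. To see this, let agents $1,2,3$ choose in this order and own houses $h_1,h_2,h_3$ of different types. Let agents $1$ and $3$ rank $h_2$ first and their own houses second, and let agent $2$'s ranking be $h_3,h_1,h_2$. The rule gives $h_2$ to agent $1$, whereas TTC gives it to agent $3$.
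\end{remark}

\begin{remark}[The counterexample of \citealp{Klaus}]
In her example, agents $1,2,3$ own identical houses $h_1,h_2,h_3$, and agents $4,5$ own identical houses $h_4,h_5$. When everyone prefers the other type, her rule assigns $h_1,h_4,h_5,h_3,h_2$ to agents $1,\ldots,5$. Removing agent $3$ and then agent $5$ gives a contest of agent $4$ in which $h_3$, now owned by agent $2$, wins against $h_1$. In the contest with agents $1$, $3$, and $4$, however, her rule lets $h_1$ win against $h_3$. Step~1 of Lemma~\ref{lem:contest} excludes exactly this dependence on a bidder's name.
\end{remark}

\section{Robustness and conclusion}\label{sec:robust}

We first record three consequences of Theorem~\ref{thm:main} and its proof. We then examine its richness assumptions and turn to a fixed population. In (i)--(iii), $\Nc$ and $T$ are infinite.

\begin{enumerate}[label=(\roman*),wide,labelindent=0pt,itemsep=\medskipamount]
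\item \emph{Strict preferences.} For strict preferences, welfare equivalent matchings are equal. Hence, the TTC rule is the only rule that is \textsl{individually rational}, \textsl{pair-efficient}, and \textsl{swap-consistent}. With variable populations, \textsl{swap-consistency} can thus replace \textsl{strategy-proofness} in the characterizations of \citet{Ma} and \citet{Ekici}.

\item \emph{Pareto efficiency and group strategy-proofness.} On the domain of objective indifferences, Theorems~\ref{thm:main} and~\ref{thm:st} show that our three properties imply \textsl{Pareto efficiency} and \textsl{group strategy-proofness}. On the domain of weak preferences, no rule is \textsl{individually rational}, \textsl{Pareto efficient}, and \textsl{swap-consistent}. Indeed, such a rule would be welfare equivalent to some $\varphi^\succ$. Take an agent $i$ and houses $h\succ_i h'$ of different types. Let $i$ own $h$ and be indifferent between the two houses, and let a second agent own $h'$ and prefer $h$. Under $\varphi^\succ$, and hence under the rule, the second agent keeps $h'$. This is not \textsl{Pareto efficient}.

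\item \emph{Anonymity.} A rule is \emph{anonymous} if renaming the agents of a problem only renames the recipients of the houses. On the domain of objective indifferences, a rule is \textsl{anonymous} and satisfies our three properties if and only if it \emph{equals} $\varphi^\succ$ for a common tie-breaking structure $\succ$. Such a TTC rule is clearly \textsl{anonymous}. Conversely, under \textsl{anonymity}, the relations $\rhd_i$ in the proof of Lemma~\ref{lem:contest} coincide, so $\succ$ can be chosen to be common. Then only the first house of each type can be pointed to, and the agents of the set $C$ in the proof of Theorem~\ref{thm:main} own houses of different types. They trade among themselves and receive their TTC types; hence, they receive their TTC houses. The induction now gives equality.

\item \emph{Absent agents and types.} The reference to slack in Theorem~\ref{thm:main}(b) cannot be deleted. Let $\Nc$ be finite with $5\leq|\Nc|\leq|T|$. Arrange all agents in a circle, give them houses of different types, and let each rank his successor's house first, his own house second, and all other houses lower. Modify $\varphi^\succ$ so that everyone keeps his house at this one problem. This matching is \textsl{individually rational} and \textsl{pair-efficient}. The problem is never a reduced problem, and after one agent is removed, no trade is the only individually rational matching. Hence, the modified rule is \textsl{swap-consistent}.

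An unlimited supply of agents and houses does not by itself restore the characterization either. We prove the following in Appendix~\ref{app:two}.

\begin{proposition}[Two types]\label{prop:two}
Consider objective indifferences with $T=\{a,b\}$. Let there be at least five potential agents, three houses of type $a$, and two houses of type $b$; each of these sets may be infinite. Then some rule is individually rational, Pareto efficient, group strategy-proof, and swap-consistent, but is not welfare equivalent to any TTC rule with fixed tie-breaking.
\end{proposition}

\item \emph{A fixed population.} Fix $N$ and $\omega$, as in \citet{Ma}. If two agents own identical houses, a rule may have to favor one of them. The following property says that it always favors the same one. We say that $f(N,\omega,\cdot)$ satisfies \emph{no envy reversal} if there are no agents $i$ and $j$ with $\tau(\omega(i))=\tau(\omega(j))$ such that $i$ envies $j$ at some profile and $j$ envies $i$ at some profile. The property is vacuous if no two houses are identical. The next theorem, proved in Appendix~\ref{app:fixed}, holds for any numbers of agents and types.

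\begin{theorem}[Common tie-breaking in a fixed population]\label{thm:fixed}
Fix $N$ and $\omega$ and consider objective indifferences. Then $f(N,\omega,\cdot)$ satisfies individual rationality, Pareto efficiency, group strategy-proofness, and no envy reversal if and only if it is welfare equivalent to $\varphi^\succ(N,\omega,\cdot)$ for a common tie-breaking structure~$\succ$.
\end{theorem}
\end{enumerate}

\subsection*{Concluding remarks}

\citet{Klaus} shows that efficiency and incentive properties, even together with \textsl{consistency}, leave a rule free to break ties differently at different profiles. Theorem~\ref{thm:main} shows that, as far as welfare is concerned, this freedom disappears once agents can leave from within a trading cycle and the market can be enlarged by two agents and two types. Incentive properties then follow and need not be assumed.

We do not claim that the numbers five and two in Theorem~\ref{thm:main} are the smallest possible. We also leave open whether our three properties determine welfare at all problems when there are infinitely many agents and a finite number, at least three, of types with infinitely many houses each.

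\appendix
\makeatletter
\renewcommand{\@seccntformat}[1]{Appendix \csname the#1\endcsname:\quad}
\makeatother

\section{A counterexample with two types}\label{app:two}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Give each unordered pair $\{i,j\}$ of potential agents a weight $v_{ij}>0$, and choose the weights linearly independent over the rationals. For five agents $1,\ldots,5$, let
\[
v_{14},\ v_{24},\ v_{34},\ v_{15},\ v_{25},\ v_{35}\quad\text{be within $0.1$ of}\quad 10,\ 1,\ 8,\ 9,\ 3,\ 2,
\]
respectively. At a problem, let $A$ be the set of owners of type $a$ who prefer type $b$, and let $B$ be the set of owners of type $b$ who prefer type $a$. The rule $f$ selects the unique set of disjoint pairs in $A\times B$ with maximal total weight. The agents in each selected pair swap, and all other agents keep their houses.\smallskip

\noindent\emph{Individual rationality and Pareto efficiency.} The rule is \textsl{individually rational} by construction. Since weights are positive, all of $A$ or all of $B$ trade. Hence, all agents who do not receive their preferred type want the same type, and each house of that type goes to an agent who prefers it. Thus, $f$ is \textsl{Pareto efficient}.\smallskip

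\noindent\emph{Group strategy-proofness.} With two types, \textsl{individual rationality} implies \textsl{strategy-proofness}, since an agent who reports that he prefers his own type receives it. If an agent receives the same type under both reports, then he is unpaired under both, and the same pairs are selected. Thus, $f$ is \textsl{welfare non-bossy}, and Theorem~\ref{thm:gsp} applies.\smallskip

\noindent\emph{Swap-consistency.} If an unpaired agent is removed, then the selected pairs remain optimal. If a paired agent is removed, then his partner now owns his allotment, no longer belongs to $A\cup B$, and keeps it. The other selected pairs remain optimal among the other agents.\smallskip

\noindent\emph{The rule is not welfare equivalent to a TTC rule.} Suppose that $f$ is welfare equivalent to $\varphi^\succ$. Let agents $1,2,3$ own houses $h_1,h_2,h_3$ of type $a$, let agents $4,5$ own houses $h_4,h_5$ of type $b$, and let everyone prefer the other type. The outcomes of $f$ for the three-agent subsets of these agents imply
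\[
h_1\succ_4h_3\succ_4h_2,\qquad h_1\succ_5h_2\succ_5h_3,\qquad h_4\succ_1h_5.
\]
With all five agents, $\varphi^\succ$ therefore lets $1$ swap with $4$ and then $2$ with $5$, so agent $3$ keeps type $a$. But $f$ selects the pairs $\{1,5\}$ and $\{3,4\}$, so agent $3$ receives type $b$, a contradiction.
\end{proof}

\section{Common tie-breaking in a fixed population}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
All four properties depend only on the types that agents receive, so we describe allotments by their types.

Let $\succ$ be common. By Lemma~\ref{lem:ttc} and Theorem~\ref{thm:st}, $\varphi^\succ$ satisfies the first three properties. In the TTC algorithm, only the first remaining house of each type can be pointed to. Hence, the owners of a type leave in the order of their houses at each profile. Since no agent envies an agent who leaves later, \textsl{no envy reversal} holds.

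Conversely, let $f(N,\omega,\cdot)$ satisfy the four properties. We may assume that at least two types are present.\smallskip

\noindent\emph{The order.} For owners $i$ and $j$ of the same type, write $i\rhd j$ if $j$ envies $i$ at some profile. By \textsl{no envy reversal}, $\rhd$ is asymmetric. Let $S$ consist of two or three owners of a type $a$, and let $k$ own another type $b$. Let the agents in $S$ rank $b$ first, let $k$ rank $a$ first, and let all others rank their own types first. By \textsl{individual rationality} and \textsl{Pareto efficiency}, exactly one agent in $S$ receives $b$, and the others in $S$ envy him. Thus, $\rhd$ compares any two owners of a type and has no cycle of length three, so it orders the owners of each type linearly. Let $\succ$ be a common order that ranks their houses accordingly. Then:
\begin{equation}\label{eq:senior}
\text{if $\tau(\omega(i))=\tau(\omega(j))$ and $\omega(i)\succ\omega(j)$, then $i$ never envies $j$.}
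\end{equation}
We show by induction on $|N|$ that \textsl{individual rationality}, \textsl{Pareto efficiency}, \textsl{group strategy-proofness}, and \eqref{eq:senior} imply welfare equivalence with $\varphi^\succ$. The case $|N|=1$ is trivial.\smallskip

\noindent\emph{Two observations.} By Theorem~\ref{thm:gsp}, $f$ is \textsl{strategy-proof} and \textsl{welfare non-bossy}. This gives the first observation: if an agent switches to preferences that rank the type he receives first, then no agent's type changes.

For the second observation, fix the preferences of a non-empty group $K\subsetneq N$. Suppose that, whatever the others report, the members of $K$ receive their top types, and that these types are a rearrangement of their endowment types. Then the others share exactly the types of $\omega(N\setminus K)$. By \textsl{strategy-proofness} and \textsl{welfare non-bossiness}, their allotments depend only on their rankings of these types. Thus, $f$ induces a rule for $N\setminus K$, which inherits the three properties and \eqref{eq:senior}. By the induction hypothesis, it assigns the TTC types of the market without $K$. By \textsl{individual rationality}, this applies in particular to a single agent who ranks his own type first.\smallskip

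\noindent\emph{Reduction to one cycle.} Take any profile, and let $K$ be the set of agents on a cycle at the first step of the TTC algorithm. They own the $\succ$-first houses of different types. For $i\in K$, let $t_i$ be his top type. Call a profile \emph{bad} if each $i\in K$ ranks $t_i$ first but some $i\in K$ does not receive $t_i$. By the second observation, it suffices to show that no profile is bad. If $|K|=1$, this follows from \textsl{individual rationality}, so let $|K|\geq2$.

At a bad profile, no agent $j\notin K$ receives his own type. Otherwise, by the first observation, he could rank it first without changing any type. By the second observation, the others would then receive their TTC types in the market without $j$. There, $K$ is again a cycle at the first step, a contradiction.\smallskip

\noindent\emph{No profile is bad.} Suppose that there is a bad profile. One at a time, let each $i\in K$ switch to ranking $t_i$ first and his own type second. The profile stays bad: if $i$ received $t_i$, then no type changes, and if he did not, then, by \textsl{strategy-proofness}, he still does not. Next, let each $j\notin K$ rank the type $x_j$ that he receives first and his own type second. No type changes. Call the resulting bad profile $R$. By \textsl{individual rationality} and the preceding paragraph, each $j\notin K$ receives $x_j$ at every bad profile that agrees with $R$ outside $K$.

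At $R$, each $i\in K$ receives $t_i$ or his own type. By \textsl{Pareto efficiency}, not all of them receive their own types. Going around the cycle, we therefore find an agent $i\in K$ who receives his own type $a$ while his predecessor $p\in K$ receives $t_p=a$. Since $p$ does not own type $a$, some owner $j$ of type $a$ receives a type $b\neq a$. Since $i$ is the only owner of type $a$ in $K$, we have $j\notin K$ and $\omega(i)\succ\omega(j)$. By \eqref{eq:senior}, $b\neq t_i$.

Let $i$ now rank $t_i$ first, $b$ second, and $a$ third. By \textsl{strategy-proofness}, he does not receive $t_i$. Hence, the new profile is bad, and the agents outside $K$ receive the same types as at $R$. In particular, $j$ receives $b$, and, by \eqref{eq:senior}, so does $i$. The group $K$ must still receive two houses of type $a$, as it does at $R$. But by \textsl{individual rationality}, the only members of $K$ who can receive type $a$ are $p$ and $i$, and $i$ receives $b$. This is a contradiction.
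\end{proof}

\end{document}
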